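# The Gap Between Backpressure and Shannon Capacity for a Black-Box Service Chain in Wireless Computing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An augmented information (AgI) service passes data through a chain of functions that can run anywhere in a network and can change the size of the data. Known capacity regions for such services assume that packets are decoded and forwarded. We bound the loss caused by this assumption. We consider one client, $M$ black-box functions, and orthogonal, physically degraded Gaussian broadcast channels whose gains are i.i.d. over time and no more variable than Rayleigh fading. The benchmark allows arbitrary coding, analog relaying and redundant computation. If every link has mean SNR at least 0 dB, a layered backpressure algorithm attains the benchmark throughput up to a factor $O(1+\min\{M,\log\Xi\})$, where $\Xi$ measures how far the chain shrinks its data. In reciprocal networks of degree $\Delta$ the factor is $O(1+\min\{M,\log\Xi,\log\Delta\})$, and this order is the exact worst case. Weaker links multiply the bound by a factor logarithmic in the inverse SNR, and a scheme based on recomputation shows that this factor cannot be dropped.

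## I. Introduction

In an AgI service, such as video analytics or distributed inference, the destination consumes the result of applying several functions to a source stream. Over a wireless network, the choice of where to run each function is coupled with routing and with coding for the fading channel.

Feng, Llorca, Tulino and Molisch [1] studied this problem by combining diversity backpressure routing [2] with the broadcast approach [3]. Their dynamic wireless computing network control (DWCNC) algorithm is designed for a given set of code layers, and its benchmark is the best policy that forwards decoded packets. Related work treats mixed-cast traffic [4], service graphs [5] and static processed flows [6], also within flow models. These results do not say how far the architecture itself is from the limit imposed by the channels and processors.

Information theory gives partial answers. Ref. [7] proves cut-set bounds for function computation when processing is free, and [8] notes that block coding can beat flow-based computation. For $k$ ordinary unicast sessions, Kannan and Viswanath [9] show that local physical-layer schemes with global routing come within $O(\log k)$ of the cut-set bound, apart from a physical-layer loss. Coding is now known to beat routing even in undirected wireline networks [10], by a factor $\Theta(\log k)$ in the worst case [11].

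Ref. [9] is the closest result to ours, but it does not cover the setting of [1], for three reasons. The endpoints of each stage are chosen by the scheme and may depend on the data. A function may be executed at several nodes, which creates side information [12]. Finally, a node in [1] can receive many streams while sending one, so even reciprocal channels give asymmetric cuts.

This paper determines the worst-case order of the gap for one client in a reciprocal network whose links have mean SNR at least 0 dB. Under the model of Section II, our contributions are the following.

1. We prove an outer bound on the rate and cost of arbitrary schemes. It turns any scheme into a single-copy placement of the functions for which each data transfer, taken alone, can be routed at a reduced rate (Theorem 1).
2. We give a variant of DWCNC with an explicit power split and one commodity per layer. With links above 0 dB, it loses a factor $O(1+\min\{M,\log\Xi\})$ in throughput and asymptotically nothing in cost. If the network is also reciprocal, it loses only $O(\log\Delta)$, whatever the network size, chain length and scaling factors (Theorem 2).
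3. We construct reciprocal Rayleigh networks that meet all three bounds at once (Theorem 3).
4. Theorem 2 covers weaker links at the price of an extra logarithmic factor. On a star with weak links, recomputing later stages gives a gain of $\Omega(\Delta/\log\Delta)$, so that factor cannot be dropped (Theorem 4).

The constant in Theorem 2 is very large, so the results concern scaling.

Several ingredients have earlier sources. Bounding information transfer through the unpredictability of a random function is familiar from cryptography [13]. Geometric gain thresholds appear in [14]. Rerouting small commodities with the resources of large ones is an idea of Plotkin and Tardos [15]. Our grid example builds on the graph of [16] and on the grid codes of [17], [18]. The star example uses side-information decoding as in [19].

Section II sets up the model, Section III gives the outer bound, and Section IV describes the algorithm. Sections V and VI state its guarantee and the worst-case examples. Proofs are in the appendices. Logarithms are to base 2 unless marked otherwise.

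## II. System Model

### A. Network Model

The nodes $\mathcal N$ form a strongly connected directed graph. Node $i$ has out-neighbors $\mathcal N_i$, and $\Delta\ge2$ is an integer with $|\mathcal N_i|\le\Delta$. A timeslot consists of $n$ channel uses.

In each slot a transmitter is off, or on at a cost $w^{\rm tr}$ common to all nodes. Node $i$ also selects one of finitely many processing levels $u$, which provides $nR_{i,u}$ operations at cost $w^{\rm pr}_{i,u}$. Level $0$ has zero rate and cost. All costs are nonnegative, and some node has a positive processing rate.

### B. Augmented Information Service Model

One client requests functions $1,\dots,M$ between a source $s$ and a destination $d$, possibly equal. As in [1], any node with a processor can run any function. Function $m$ has scaling factor $\xi^{(m)}>0$ and complexity $r^{(m)}>0$, and its output is called *stage* $m$. Fix a unit $b_0>0$ and put
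$$b_m=\xi^{(m)}b_{m-1},\qquad \omega_m=r^{(m)}b_{m-1},\qquad \Xi=\frac{\max\{b_0,b_M\}}{\min_m b_m}.$$
Thus $b_m$ is the size of stage $m$ and $\omega_m$ is the work of function $m$.

### C. Computing Model

A converse must exclude shortcuts that exploit the structure of particular functions, so we treat the functions as black boxes. There are $D$ tasks. Task $\tau$ starts from a packet $x_{0,\tau}$ of $\nu b_0$ uniform bits at $s$, and
$$x_{m,\tau}=f_{m,\tau}(x_{m-1,\tau}).$$
Each $f_{m,\tau}$ is a uniformly random map from $\nu b_{m-1}$ bits to $\nu b_m$ bits, with rounding ignored. The maps and source packets are independent.

A node accesses $f_{m,\tau}$ only by calling it, on any argument, at $\nu\omega_m$ operations per call. Its calls may not use more operations in total than it has allocated. All other computation and storage are free.

### D. Wireless Transmission Model

Each transmitter has its own band. When on, node $i$ sends $X_i\in\mathbb C^n$ with $\|X_i\|^2\le n$, and $j\in\mathcal N_i$ receives $\sqrt{g_{ij}}X_i+Z_{ij}$ with standard Gaussian noise. Noise is independent across bands and slots. As in [1], each band is physically degraded in the order of the gains.

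The gain vector is i.i.d. over slots and may be arbitrarily correlated across links. We assume
$$\sigma_{ij}:=\mathbb E g_{ij}>0,\qquad \mathbb E g_{ij}^2\le2\sigma_{ij}^2. \tag{1}$$
This covers Rayleigh, Rician and static links. Let $J$ be the least nonnegative integer with $\sigma_{ij}\ge4^{-J}$ on all links. Then $J=0$ means that every mean SNR is at least 0 dB.

The network is *reciprocal* if, for every link $(i,j)$, the pair $(j,i)$ is a link with the same gain distribution.

### E. Communication Protocol

A *scheme* runs for $T$ slots. In each slot the nodes first choose their resources. The current gains are then revealed to everyone, the active nodes transmit, and the nodes make calls. Every action may be any function of what the node knows. Shared randomness is allowed, resource decisions are public, and a public control channel carries $o(nT)$ bits in total. At the end, $d$ outputs an estimate of every $x_{M,\tau}$.

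### F. Network Objective

Let $h(t)$ be the total cost in slot $t$. A pair $(\lambda,h)$ with $\lambda>0$ is *achievable* if there are schemes with $n,\nu\to\infty$, $D\nu/(nT)\to\lambda$, vanishing error probability, and expected cost per slot at most $h+o(1)$. The *Shannon capacity* is the supremum of achievable $\lambda$. When cost is ignored all nodes can stay on, so this capacity allows instantaneous channel state information (CSI).

## III. Outer Bound on the Capacity Region

### A. Code Layers and Flows

Every node uses the layers $l\ge-J$ with $4^l\le8\Delta^2\max\sigma_{ij}$. Layer $l$ has threshold, power and rate
$$\bar g_l=\frac{4^l}{2},\qquad P_l=\frac{\min\{1,4^{-l}\}}{J+2},\qquad c_l=\frac{\min\{1,4^l\}}{3(J+2)}. \tag{2}$$
The powers sum to at most 1, and $\bar g_l\sum_{l'>l}P_{l'}\le1/2$. At gain $\bar g_l$, layer $l$ therefore has SINR at least $c_l$. Since $\log(1+c_l)>c_l$, a receiver with gain at least $\bar g_l$ can successively decode all layers up to $l$.

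A *channel* is a pair $e=(i,l)$, with transmitter $i(e)=i$ and rate $c_e=c_l$. A neighbor $j$ is *usable* on $e$ if
$$\Pr(g_{ij}\ge\bar g_l)\ge p:=\frac1{8\Delta^4}.$$
By (1) and the Paley–Zygmund inequality,
$$\Pr(g_{ij}\ge\sigma_{ij}/2)\ge1/8. \tag{3}$$
In particular, every neighbor is usable on layer $-J$. Let $\Omega_e$ be the random set of usable neighbors that decode $e$.

Given *airtimes* $t_e\ge0$, form a graph as follows. For each $e$ and nonempty $\Omega$, add a vertex $(e,\Omega)$, an arc to it from $i(e)$ of capacity $t_ec_e\Pr(\Omega_e=\Omega)$, and uncapacitated arcs from it to the members of $\Omega$. A flow *has airtime $t$* if it is feasible in this graph. Airtimes add when flows are added. If $t_e=\alpha_{i(e)}$ for all $e$, the capacity into a node set $S$ is
$$\kappa_\alpha(S)=\sum_{e:\,i(e)\notin S}\alpha_{i(e)}c_e\Pr(\Omega_e\cap S\ne\emptyset).$$

A *chain flow of rate $\lambda$* consists of processing rates $\phi_m(i)\ge0$ and, for each stage $m$, a flow from supplies $b_m\phi_m$ to demands $b_m\phi_{m+1}$. Here $\phi_0=\lambda\delta_s$ and $\phi_{M+1}=\lambda\delta_d$. Its airtime is the sum over stages, and its processing load at $i$ is $\sum_m\omega_m\phi_m(i)$.

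### B. Jobs and Moves

Mark stage $0$. Repeatedly mark the first later stage whose size is less than half that of the last marked stage, until none exists. Do the same backwards from stage $M$. List all marked stages as $0=m_0<\dots<m_K=M$, let $m_P$ be the last forward mark, and put $a_k=b_{m_k}$. Appendix A verifies that
$$a_{k+1}\le a_k/2\ \ (k<P),\qquad a_k\le a_{k+1}/2\ \ (P<k<K),\qquad K\le\min\{M,\,1+2\log\Xi\}. \tag{4}$$

*Job* $k$ consists of functions $m_{k-1}+1,\dots,m_k$ and has total work $W_k$. *Move* $k$, for $0\le k\le K$, carries stage $m_k$ from job $k$ to job $k+1$. The source and destination act as jobs $0$ and $K+1$.

**Theorem 1.** *Let $(\lambda,h)$ be achievable and put $\lambda_1=\lambda/(4000(J+2))$. There are activity levels $\alpha_i\in[0,1]$, processing-level distributions $\pi_{i,u}$, and distributions $\mu_0=\delta_s,\mu_1,\dots,\mu_K,\mu_{K+1}=\delta_d$ on $\mathcal N$ such that*
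$$w^{\rm tr}\sum_i\alpha_i+\sum_{i,u}\pi_{i,u}w^{\rm pr}_{i,u}\le h, \tag{5}$$
$$\lambda\sum_{k=1}^KW_k\mu_k(i)\le\bar R_i:=\sum_u\pi_{i,u}R_{i,u}\qquad\forall i. \tag{6}$$
*Moreover, for each move $k$ separately, with $v_k=\lambda_1a_k$, there is a flow from $v_k\mu_k$ to $v_k\mu_{k+1}$ with airtime $\alpha_{i(e)}$ on every channel $e$.*

*Proof.* See Appendix A.

Theorem 1 gives each move its own copy of the network. Time sharing serves all moves in one copy at a loss of $K+1$. The main step in the performance analysis reduces this loss to $O(\log\Delta)$ in reciprocal networks.

## IV. Layered Control Algorithm

### A. Queuing Model

We follow the conventions of [1]. Data is divisible, which corresponds to $\nu\ll n$, and a layer is decoded when the gain reaches its threshold. Let $Q_i^m(t)$ be the backlog of stage $m$ at node $i$, in units of $n$ bits, with $Q_d^M\equiv0$. Queues start empty and satisfy
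$$Q_i^m(t+1)\le[Q_i^m(t)-\mathrm{out}_i^m(t)]^++\mathrm{in}_i^m(t).$$
Here "out" and "in" are the assigned transmission and processing rates, and "in" includes exogenous arrivals. These occur only at $(s,0)$ and are i.i.d., with finite second moment and mean $\lambda'b_0$. We call $\lambda'$ the arrival rate.

### B. The L-DWCNC Algorithm

Fix $V>0$. In every slot, node $i$ acts as follows.

*Local processing decisions.* As in [1], choose the level $u$ and function $m$ that maximize
$$\frac{R_{i,u}}{r^{(m)}}\big[Q_i^{m-1}-\xi^{(m)}Q_i^m\big]^+-Vw^{\rm pr}_{i,u}.$$
Stay idle unless the maximum is positive.

*Local wireless transmission decisions.*

1. For each layer $l$ and stage $m$, compute
$$W_{i,l}^m=c_l\,\mathbb E\max_{j\in\mathcal N_i:\ g_{ij}\ge\bar g_l}[Q_i^m-Q_j^m]^+ .$$
The expectation is over the gains, and an empty maximum is zero.
2. If $\sum_l\max_mW_{i,l}^m>Vw^{\rm tr}$, transmit, loading each layer with its maximizing stage.
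3. After the receivers' feedback, hand each layer to the decoding neighbor with the largest positive backlog difference. Retain it if there is none.

The algorithm differs from DWCNC in the power split (2) and in selecting a stage for each layer. It uses neither current gains at the transmitter nor any property of the functions beyond $\xi^{(m)}$ and $r^{(m)}$.

## V. Performance Analysis

**Theorem 2.** *Let $c=2\cdot10^7$ and*
$$\Gamma=\begin{cases}c(1+J)\big(1+\min\{M,\log\Xi,\log\Delta\}\big)&\text{if the network is reciprocal},\\[2pt] c(1+J)\big(1+\min\{M,\log\Xi\}\big)&\text{otherwise.}\end{cases}$$
*If $(\lambda,h)$ is achievable, then for every arrival rate $\lambda'\le\lambda/\Gamma$, L-DWCNC satisfies*
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,h(t)\le h+\frac BV,\qquad \limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_{i,m}\mathbb E\,Q_i^m(t)\le B'(1+V),$$
*where $B$ and $B'$ are finite and do not depend on $V$.*

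*Proof.* See Appendix B.

For $J=0$, the algorithm is therefore within a constant factor of the Shannon capacity in two broad cases. One is an arbitrary chain on a reciprocal network of bounded degree. The other is an arbitrary network with a chain whose stages are never much smaller than its input or its output.

Remarks:

- With $k$ clients and separate queues, the guarantee holds with $k\Gamma$ in place of each client's $\Gamma$. Treat the other clients' packets and functions as shared randomness, and average the $k$ stationary policies of Appendix B.
- If receiver noises are independent and all $\sigma_{ij}\ge\Delta$, the theorem holds with a larger constant. See the end of Appendix A-B.

## VI. Worst-Case Networks

Call $\lambda$ a *forwarding rate* if there is a chain flow of rate $\lambda$ on the link graph that respects the processing capacities and in which the flow from any node $i$ to any $S\subseteq\mathcal N_i$ is at most
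$$\mathbb E\log\Big(1+\max_{j\in S}g_{ij}\Big). \tag{7}$$
This includes the rates supported by DWCNC and L-DWCNC for any choice of layers, even with instantaneous CSI, since whatever reaches $S$ in a slot is decoded by its strongest member.

**Theorem 3.** *For every $M\ge1$, there are a reciprocal Rayleigh network with $J=0$ and $\Delta\le2^{9(M+1)}$, and a chain of $M$ functions with $\Xi=16^M$, whose Shannon capacity is at least $(M+1)/400$ times every forwarding rate.*

*Proof.* See Appendix D.

Combining Theorem 2 with the largest example that fits given bounds yields the main conclusion.

**Corollary.** *Consider single-client reciprocal networks with $J=0$, degree at most $\Delta$, at most $M$ functions, and size ratio at most $\Xi$. The worst-case ratio of the Shannon capacity to the throughput of L-DWCNC is*
$$\Theta\big(1+\min\{M,\log\Xi,\log\Delta\}\big).$$
*No policy limited to forwarding rates has a smaller worst-case order.*

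With weak links, coding can gain much more.

**Theorem 4.** *For every $M\ge2$, there are a reciprocal Rayleigh star with $\Delta=M$ and $J\le M/2$, and a chain of $M$ functions, for which rate $1/3$ is achievable. Every chain flow carried by the broadcast approach, with any layers chosen without knowledge of the current gains, has rate $O((\log M)/M)$.*

*Proof.* See Appendix E.

## VII. Conclusion

We compared backpressure control of one black-box service chain with arbitrary coding and computation over orthogonal, degraded fading broadcast channels. In reciprocal networks with links above 0 dB, the worst-case loss has order $1+\min\{M,\log\Xi,\log\Delta\}$. In this regime, a large coding gain requires a long chain, strong flow scaling and a high degree together. The best constants, the exact dependence on weak links and on the number of clients, and networks with interference remain open.

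## Appendix A: Proof of Theorem 1

### A. A Cut-Set Bound for Executions

Define
$$C_\alpha(S)=\sum_{i\notin S}\alpha_i\,\mathbb E\log\Big(1+\max_{j\in S\cap\mathcal N_i}g_{ij}\Big).$$

**Lemma A.1.** *If $(\lambda,h)$ is achievable, there are $\alpha,\pi$ satisfying (5) and random nonempty node sets $A_0=\{s\},A_1,\dots,A_M,A_{M+1}=\{d\}$ such that, for all $i$ and $S$,*
$$\lambda\sum_{m=1}^M\omega_m\Pr(i\in A_m)\le\bar R_i, \tag{8}$$
$$\lambda\sum_{m=0}^Mb_m\Pr(A_m\cap S=\emptyset,\ A_{m+1}\cap S\ne\emptyset)\le C_\alpha(S). \tag{9}$$

*Proof.* Fix a scheme, and let $\alpha,\pi$ be its expected resource frequencies. A call to $f_{m,\tau}$ is *correct* if its argument is $x_{m-1,\tau}$. Let $A_m(\tau)$ be the set of nodes that ever make such a call. Put $A_0(\tau)=\{s\}$. Put $A_{M+1}(\tau)=\{d\}$ if the output for $\tau$ is right, and $\emptyset$ otherwise. Say that $x_{m,\tau}$ is *produced* in $S$ if $A_m(\tau)$ meets $S$, and *used* in $S$ if $A_{m+1}(\tau)$ meets $S$.

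Generate the system as follows. Draw all packets $X=(x_{m,\tau})$ independently and uniformly, and draw independent random maps $f'_{m,\tau}$. Let $f_{m,\tau}$ agree with $f'_{m,\tau}$, except that it maps $x_{m-1,\tau}$ to $x_{m,\tau}$. This gives the correct joint law.

Let $U$ contain the maps $f'$, the scheme's randomness, all gains, and the noise on the bands of transmitters in $S$. Then $U$ is independent of $X$. The *view* $\mathcal V$ of $S$ records the following in time order:

- the source packets, if $s\in S$;
- all control bits and resource decisions;
- the signals received in $S$ from outside;
- for each call in $S$, a bit saying whether it is correct, followed by $x_{m,\tau}$ if this call produces it in $S$ for the first time;
- if $d\in S$, a bit for each output saying whether it is right.

Given $U$, the view so far determines the next action in $S$. Hence $(U,\mathcal V)$ determines which packets are produced or used in $S$, and their values. The entropy $H(X\mid U,\mathcal V)$ is thus at most the expected size of the other packets, and
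$$I(X;\mathcal V\mid U)\ge\mathbb E[\text{size of the packets produced or used in }S].$$

Now apply the chain rule along the view. The type and index of each entry are determined by $U$ and the preceding entries. Recorded packets contribute at most the expected size of the packets produced in $S$. There are $O(nT/\nu)$ calls and outputs and $O(T)$ resource decisions, so the other discrete entries contribute $o(nT)$.

Given the past, the signals of slot $t$ depend on $X$ only through the channel inputs. By degradedness and the power constraint, they contribute at most
$$n\,\mathbb E\sum_{i\notin S}\mathbf 1\{i\text{ is on at }t\}\log\Big(1+\max_{j\in S\cap\mathcal N_i}g_{ij}(t)\Big).$$
The on/off decisions are independent of the gains of that slot, so these terms sum to $nTC_\alpha(S)$. Therefore
$$\mathbb E[\text{size of the packets used but never produced in }S]\le nTC_\alpha(S)+o(nT).$$

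Let $A_m=A_m(\tau)$ for a uniformly random task. Divide by $nT$ and pass to a subsequence on which $\alpha$, $\pi$ and the law of $(A_m)$ converge. This gives (9) and (5), and counting operations gives (8). Vanishing error gives $A_{M+1}=\{d\}$ almost surely. Finally, (9) with $S=\mathcal N$ shows by backward induction that every $A_m$ is nonempty. ∎

### B. The Layers Approximate Every Cut

**Lemma A.2.** $C_\alpha(S)\le2000(J+2)\,\kappa_\alpha(S)$.

*Proof.* Fix $i\notin S$ with a neighbor in $S$, and let $j$ range over these neighbors. Put
$$\gamma_l=\min\{1,4^l\},\qquad \sigma=\min\{1,\max_j\sigma_{ij}\},\qquad F=\sum_l\gamma_l\Pr(\Omega_{(i,l)}\cap S\ne\emptyset).$$
Applying (3) to the layer with $\sigma/4<4^l\le\sigma$ gives $F\ge\sigma/32$.

Extend the thresholds to all $l\ge-J$. For every $g\ge0$,
$$\log(1+g)\le4^{-J}+3\sum_{l\ge-J}\gamma_l\mathbf 1\{g\ge\bar g_l\}. \tag{10}$$
If no threshold is reached, the first term suffices. If $l$ is the highest one reached, then $g<2\cdot4^l$. The left side is then at most $3\cdot4^l$ for $l<0$, and at most $2(l+1)$ for $l\ge0$.

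Write $y=\sigma_{ij}/4^l$. By (1), $\Pr(g_{ij}\ge\bar g_l)\le8y^2$, so no neighbor would be usable on the added layers. If $j$ is not usable on layer $l$, then $y<1$ by (3), and $\gamma_l\le\sigma/y$. Hence
$$\gamma_l\Pr(g_{ij}\ge\bar g_l)\le\frac\sigma y\,p^{1/4}(8y^2)^{3/4}=\frac{\sigma\sqrt{8y}}\Delta .$$
The sum over all unusable pairs $(j,l)$ is at most $6\sigma$. Since $4^{-J}\le\sigma$, (10) gives
$$\mathbb E\log(1+\max_jg_{ij})\le3F+19\sigma\le611F.$$
Substitute $\gamma_l=3(J+2)c_l$, multiply by $\alpha_i$ and sum. ∎

With independent receiver noises, $\sum_jg_{ij}$ replaces $\max_jg_{ij}$ in Lemma A.1. This adds at most $\log\Delta$ to each logarithm. If all $\sigma_{ij}\ge\Delta$, then (3) gives $F\ge(\log\Delta)/16$, so only the constant changes.

### C. Selecting One Execution of Each Job

Each forward mark is strictly smaller than all earlier stages, so none lies after the first minimizer of $b_m$. Likewise, no backward mark lies before the last minimizer. Each direction has at most $1+\log\Xi$ marks. This proves (4).

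For $k<P$, all stages before $m_{k+1}$ have size at least $a_k/2$. Every stage has size at least $a_P/2$. The symmetric statements hold for backward marks. With $m_{-1}=-1$ and $m_{K+1}=M+1$, we obtain
$$b_m\ge a_k/2\qquad\text{for }m_{k-1}<m<m_{k+1}. \tag{11}$$

Fix a representative function $j_k$ in each job, with $j_0=0$ and $j_{K+1}=M+1$. If $S$ misses $A_{j_k}$ and meets $A_{j_{k+1}}$, then it misses $A_m$ and meets $A_{m+1}$ for some $j_k\le m<j_{k+1}$. By (9), (11) and Lemma A.2,
$$v_k\Pr(A_{j_k}\cap S=\emptyset,\ A_{j_{k+1}}\cap S\ne\emptyset)\le\kappa_\alpha(S). \tag{12}$$

We select random nodes $i_k\in A_{j_k}$ backwards, starting from $i_{K+1}=d$. Suppose $i_{k+1}$ is defined. Augment the graph of Section III-A, with airtimes $\alpha_{i(e)}$, as follows. A super-source feeds a vertex for each set $A$ with capacity $v_k\Pr(A_{j_k}=A)$, and that vertex has uncapacitated arcs to the members of $A$. Each node $i$ feeds a super-sink with capacity $v_k\Pr(i_{k+1}=i)$.

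A cut with node set $S$ on the sink side has capacity at least
$$v_k\Pr(A_{j_k}\cap S\ne\emptyset)+\kappa_\alpha(S)+v_k\Pr(i_{k+1}\notin S).$$
By (12) this is at least $v_k$. A maximum flow therefore saturates all supply and demand arcs. Given $A_{j_k}=A$, draw $i_k$ in proportion to the flow leaving the vertex $A$.

The laws $\mu_k$ of the $i_k$ admit the required flows and satisfy $\mu_k(i)\le\Pr(i\in A_{j_k})$. Average these laws and flows over independent representatives with $\Pr(j_k=m)=\omega_m/W_k$. Feasibility is preserved, and (8) gives (6). ∎

## Appendix B: Proof of Theorem 2

Take the quantities of Theorem 1 and define
$$q=\Delta/p=8\Delta^5,\qquad L=\lceil\log(96q^2)\rceil\le14+10\log\Delta,\qquad \beta_i=\alpha_i+\frac1\Delta\sum_{j\in\mathcal N_i}\alpha_j.$$

**Lemma B.1.** *In a reciprocal network, there is a chain flow of rate $\lambda_1/2$ with processing loads at most $\bar R_i$ and airtime at most $20L\beta_{i(e)}$ on every channel $e$.*

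*Proof.* See Appendix C.

Dividing the flows of Theorem 1 by $K+1$ gives a chain flow of rate $\lambda_1/(K+1)$ with airtimes $\alpha_{i(e)}$. In a reciprocal network, dividing the flow of Lemma B.1 by $40L$ gives rate $\lambda_1/(80L)$ with airtimes $\beta_{i(e)}/2$. Here $\beta_i/2\le1$ and $\sum_i\beta_i/2\le\sum_i\alpha_i$.

By (4), the better available choice has rate $\lambda_2\ge2\lambda/\Gamma$. Its airtimes are at most $\alpha'_{i(e)}$, where $\alpha'_i\le1$ and $\sum_i\alpha'_i\le\sum_i\alpha_i$.

A stationary randomized policy realizes this flow in expectation. Node $i$ is on with probability $\alpha'_i$. When on, it loads channel $e$ with stage $m$ with probability $t_e^m/\alpha'_i$, where $t_e^m$ is that stage's airtime. If $\Omega_e=\Omega$, it hands the data to $j$ with probability equal to the stage-$m$ flow from $(e,\Omega)$ to $j$ divided by $t_e^mc_e\Pr(\Omega_e=\Omega)$. Processing levels are drawn from $\pi$ and shared according to the loads. By (5), the cost is at most $h$.

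There is also a stationary *draining* policy whose expected net outflow is at least some $\epsilon_0>0$ at every queue other than $(d,M)$. It sends a small flow from each queue to a processor, through the remaining functions, and then to $d$, using layer $-J$.

Let $\mathcal L=\frac12\sum_{i,m}(Q_i^m)^2$. Squaring the queue recursion gives the usual bound [20]
$$\mathbb E[\mathcal L(t+1)-\mathcal L(t)+Vh(t)\mid Q]\le B+\mathbb E\Big[Vh(t)+\sum_{i,m}Q_i^m(\mathrm{in}_i^m-\mathrm{out}_i^m)\,\Big|\,Q\Big].$$
The right side separates over nodes and, once a node is on, over layers. L-DWCNC minimizes it among policies that load the layers before seeing the gains.

Compare with the policy that follows the chain flow with probability $\lambda'/\lambda_2\le1/2$, drains with probability $\delta\in(0,1/2]$, and otherwise idles. With $h_{\max}$ the largest cost of a slot, the right side is at most
$$B+V(h+\delta h_{\max})-\delta\epsilon_0\sum_{i,m}Q_i^m .$$
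Take expectations and sum over time. Letting $\delta\to0$ gives the cost bound, and $\delta=1/2$ gives the backlog bound. ∎

## Appendix C: Proof of Lemma B.1

The airtime vectors that admit a chain flow of the stated rate and loads form a nonempty polyhedron, closed under increasing coordinates. Fix prices $y_e\ge0$, give airtime $t$ the price $\sum_ey_ec_et_e$, and put $Y=\sum_ey_ec_e\beta_{i(e)}$. By the separating hyperplane theorem, it suffices to find such a chain flow of price at most $20LY$.

### A. Distances from a Hub

Form an undirected multigraph with an edge $\{i,j\}$ for each layer $l$ on which $j$ is usable from $i$. Reciprocity makes this condition symmetric, and the multigraph is connected. Give the edge length $y_{(i,l)}+y_{(j,l)}$ and weight $c_l(\alpha_i+\alpha_j)$. Then
$$\sum_{\text{edges}}\text{weight}\times\text{length}\le\Delta Y.$$
A unit of flow to a prescribed usable neighbor needs airtime at most $1/(c_lp)$. Hence a route of length $x$ can be used in either direction at price at most $x/p$ per unit.

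Split the moves into two groups: moves $0,\dots,P$ with *hub* $s$, and moves $P+1,\dots,K$ with hub $d$. Until part C we work within one group. Let $\rho(i)$ be the distance from its hub, and for $x\ge0$ put $S_x=\{i:\rho(i)>x\}$. Define
$$\Psi(x)=\text{weight of the edges between }S_x\text{ and }S_x^c\ +\sum_{e:\,y_e>x}c_e\alpha_{i(e)} .$$
The first term bounds both $\kappa_\alpha(S_x)$ and $\kappa_\alpha(S_x^c)$. The function $\Psi$ is a right-continuous step function that vanishes for large $x$, and
$$\int_0^\infty\Psi(x)\,dx\le\Delta Y+Y\le2\Delta Y. \tag{13}$$

Decompose the flow of move $k$ into paths and discard cycles. This defines a random path whose start has law $\mu_k$ and whose end has law $\mu_{k+1}$. Its *height* $H_k$ is the largest of the values $\rho(i)$ at its nodes and $y_e$ on its channels. We claim that
$$v_k\Pr(H_k>x)\le2\Psi(x). \tag{14}$$

For the first group, $\mu_0(S_x)=0$. By (4) and the feasibility of the earlier moves,
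$$v_k\mu_k(S_x)=\sum_{j<k}\frac{v_k}{v_j}\,v_j\big(\mu_{j+1}(S_x)-\mu_j(S_x)\big)\le\kappa_\alpha(S_x).$$
This bounds the flow on paths that start in $S_x$. Paths that enter $S_x$ from outside carry at most another $\kappa_\alpha(S_x)$. Paths that use a channel with $y_e>x$ carry at most the second term of $\Psi(x)$. This proves (14) for the first group. For the second group, telescope from $\mu_{K+1}=\delta_d$ instead. The flow on paths that end in $S_x$, and the flow on paths that leave it, are each at most $\kappa_\alpha(S_x^c)$.

Put $\epsilon=1/(8q)$ and
$$\theta_k=\min\{x\ge0:\Psi(x)\le\epsilon v_k\}.$$
Call the path of move $k$ *good* if $H_k\le\theta_k$. By (14), it is good with probability at least $1-2\epsilon$.

If $x<\theta_k$, then $v_k<\Psi(x)/\epsilon$. The values $v_k$ in a group are separated by factors of at least two, so (13) gives
$$\sum_kv_k\theta_k=\int_0^\infty\sum_{k:\,\theta_k>x}v_k\,dx\le\frac{4\Delta Y}\epsilon . \tag{15}$$

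Among the moves with $\theta_k>x$, at most $\log(1/\epsilon)+1$ have $v_k>\Psi(x)$. The values of the others sum to at most $2\Psi(x)$. Since $\log(1/\epsilon)+2\le L$, (14) gives
$$\sum_kv_k\,\mathbb E[H_k\mathbf 1\{\text{good}\}]\le\int_0^\infty\sum_{k:\,\theta_k>x}\min\{v_k,2\Psi(x)\}\,dx\le4L\Delta Y. \tag{16}$$

### B. Shortcuts Through the Hub

In this part only, number the moves of the group $0,1,\dots$ by decreasing value. Then $\theta_k$ is nondecreasing. Give channel $e$ the *level* $\max\{\rho(i(e)),y_e\}$. Call it *cheap* for move $k$ if $k\ge L$ and its level is at most $\theta_{k-L}$.

If a good path uses a cheap channel, replace the portion from its first cheap hop through its last. The replacement goes by a shortest route to the hub, then by a shortest route to the transmitter of the last cheap hop, and then makes that hop to the original receiver. Its price is at most $3\theta_{k-L}/p$ per unit. Since $v_k\le2^{-L}v_{k-L}$, (15) bounds the price of all replacements by
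$$\frac3p\,2^{-L}\,\frac{4\Delta Y}\epsilon=96q^2\,2^{-L}Y\le Y.$$

The unreplaced portions of the good paths of move $k$ belong to its original flow. They use only channels that are not cheap and have level at most $\theta_k$, with airtime at most $\alpha_{i(e)}$. If $k_0$ is the first index whose threshold reaches the level of $e$, then $e$ qualifies only for $k_0\le k<k_0+L$. These portions therefore have total price at most $LY$.

Thus the shortened good paths of both groups have price at most $2(L+1)Y$.

### C. Removing the Bad Paths

Discarding every task with a bad path could lose too much over a long chain. We therefore cut the chain into segments.

Return to the original numbering. Choose a residue modulo $q$ and call the moves in that class *breaks*. A break will be routed entirely through its hub, at price at most $(2/p)v_k\mathbb E[H_k\mathbf 1\{\text{good}\}]$. By (16), these quantities sum to at most $16LqY$ over both groups. Choose the residue whose share is at most $16LY$.

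Join the random paths into an itinerary by drawing path $k$ conditionally on starting where path $k-1$ ends. Each path keeps its law, and job $k$ runs at the junction. A *segment* extends from one break to the next, including both. The first segment starts at move $0$ and the last ends at move $K$. A segment has at most $q+1$ moves, so all its paths are good with probability at least $1-2\epsilon(q+1)\ge1/2$.

Run each segment separately at task rate $\lambda_1/2$, with its law conditioned on all its paths being good:

- At its opening break, take the data from the hub to the end of that break's path.
- On the moves that are not breaks, use the shortened paths.
- At its closing break, take the data from the start of that break's path to the hub.

At each break, the same stage arrives at the hub and leaves it at the same rate. The segments therefore form a chain flow of rate $\lambda_1/2$.

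Each outcome of a segment occurs at a rate no greater than $\lambda_1$ times its unconditioned probability. Hence (6) bounds the processing loads, and the price estimates above still apply. The total price is at most $2(L+1)Y+16LY\le20LY$. ∎

## Appendix D: Proof of Theorem 3

A link of *strength* $a$ is a reciprocal Rayleigh link with mean SNR $2^{aR}$. We let $R\to\infty$ and measure all rates in units of $R$. A node can multicast at rate $a-o(1)$ over its links of strength $a$. For a set of links of strength at most $a$, the bound (7) is at most $a+o(1)$. We omit the $o(1)$ terms.

### A. Network Structure

Put $L_m=16^{m+1}$ and $b_m=1/L_m$ for $0\le m\le M$. Let $\omega_m=(M+1)^{2m}$ and $\Pi=\prod_mL_m$.

*Grid.* The grid $\prod_m\{0,\dots,L_m\}$ has at most $2\Pi$ nodes. Nodes at $\ell_\infty$ distance one are linked with strength 1. A coordinate $z_m$ is *interior* if $0<z_m<L_m$. An *$m$-line* is a line parallel to axis $m$ whose other coordinates are interior. Its *entry* has $z_m=0$ and its *exit* has $z_m=L_m$.

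*Typical lines.* Put $u_j=\log_{16}\frac{L_j}{L_j-z_j}$. A $0$-line is *typical* if $\sum_{j\ge1}u_j\le\frac34(M+1)$. For a uniform interior $z_j$,
$$\mathbb E u_j=\frac{\ln(L_j^{L_j}/L_j!)}{(L_j-1)\ln16}\le\frac1{\ln16}<\frac38 .$$
By Markov's inequality, at least half of the $0$-lines are typical.

*Valves.* A *valve* from a tail node to a head node consists of $G=(M+1)L_M$ relays. Each relay is linked to the head with strength $1/G$. It is linked to the tail with strength 1 if the tail is a grid node, and with strength $\Pi$ otherwise. A valve carries rate 1 forwards, while its head can send only $1/G$ in total to its relays.

*Servers.* For $1\le m\le M$, there is one server of *level* $m$ for each choice of interior values of the coordinates other than $m-1$ and $m$. It has valves from the exits of the $(m-1)$-lines with these values, and to the entries of the $m$-lines with these values. Its processing rate is $L_{m-1}L_m\omega_m$. No other node has a processor.

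*Endpoints.* Level $0$ is a path starting at $s$, with one node and one valve leading to the entry of each typical $0$-line. Level $M+1$ is a path ending at $d$, with one node and one valve coming from the exit of each $M$-line. Both paths have strength $\Pi$.

Every degree is at most $2L_MG\le2^{9(M+1)}$. Also $J=0$ and $\Xi=16^M$.

### B. The Coded Scheme

In each round, start one unit of tasks for each interior point $z$ on a typical $0$-line. There are at least $\frac12(1-\frac1{15})\Pi=7\Pi/15$ such labels. Stage $m$ of a task with label $z$ will cross the $m$-line through $z$. Each line then carries a word of size at most 1, and a level-$m$ server handles at most $L_{m-1}L_m$ labels. Servers and endpoint paths serve their valves by time sharing.

To carry all lines at once, pad the words to size 1. Let $X_m(z)$ be the word of the $m$-line through $z$, or zero if there is no such line. Node $z$ multicasts
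$$U(z)=\bigoplus_mX_m(z).$$
At the entry or exit of an $m$-line, $U$ equals that line's word. At a node with two non-interior coordinates, $U$ is zero. Thus every node with a zero coordinate knows its value of $U$.

Since $X_m$ does not depend on $z_m$, it cancels in a sum over the corners of a unit cube. Every other node can therefore compute
$$U(z)=\bigoplus_{\emptyset\ne A\subseteq\{0,\dots,M\}}U(z-\mathbf 1_A)$$
from its neighbors' transmissions. Each grid node sends one word per round. The dependencies are acyclic, so rounds can be pipelined, with successive stages of a task placed in sufficiently separated rounds. The Shannon capacity is at least $7\Pi/15$.

### C. Forwarding Rates

Divide the flow of each stage by its size, and decompose the resulting task flow into itineraries from $s$ to $d$. We first remove two kinds.

- There are at most $\Pi$ valves, and every stage has size at least $1/L_M$. Itineraries that step from the head of a valve to one of its relays have total rate at most $\Pi L_M/G=\Pi/(M+1)$.
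- Level $j$ has total processing rate at most $\Pi\omega_j$. Itineraries that run some function $m$ below level $m$ have total rate at most $\sum_m\sum_{j<m}\Pi\omega_j/\omega_m\le2\Pi/(M+1)$.

Any other itinerary first enters the grid at the entry $z$ of a typical $0$-line, where $u_0=0$. Let $0=\ell_0<\dots<\ell_r=M+1$ be the successive record levels it visits. Let $n_i$ count its grid hops between the first visits to levels $\ell_i$ and $\ell_{i+1}$. During these hops its stage is at most $\ell_i$, so its size is at least $1/L_{\ell_i}$.

To reach level $\ell_{i+1}$, coordinate $j=j(i):=\ell_{i+1}-1$ must reach $L_j$. A server of level at most $j$ leaves this coordinate unchanged or resets it to zero. Hence
$$n_0+\dots+n_i\ge L_j-z_j=L_j16^{-u_j}.$$
Using $\sum_{i'\ge i}1/L_{\ell_{i'}}\le16/(15L_{\ell_i})$, the inequality $16^x\ge x$, and typicality, the itinerary's load on the grid is at least
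$$\sum_i\frac{n_i}{L_{\ell_i}}\ge\frac{15}{16}\sum_i\frac{n_0+\dots+n_i}{L_{\ell_i}}\ge\frac{15}{256}\sum_i16^{\ell_{i+1}-\ell_i-u_{j(i)}}\ge\frac{15}{256}\cdot\frac{M+1}4\ge\frac{M+1}{69}.$$

By (7), the grid nodes send at most $2\Pi$ in total. Every forwarding rate is therefore at most $(138+3)\Pi/(M+1)$. Since $(7/15)/141>1/400$, the theorem holds for large $R$. ∎

## Appendix E: Proof of Theorem 4

The center of the star is both $s$ and $d$, and has no processor. Put $b_m=2^{m-M}$ and $\omega_m=M^{-2m}$. Leaf $m\in\{1,\dots,M\}$ has mean SNR $\sigma_m=b_m$ and processing rate $2\omega_m$. Its link has ergodic capacity between $\sigma_m/e$ and $2\sigma_m$.

*The coded scheme.* In round $t$, the center sends one codeword of a random code, indexed jointly by stage $m$ of batch $t-2m$ for all $m<M$. Leaf $m$ decodes stage $m-1$, computes stage $m$, and returns it in the next round. It also computes all later stages of that batch, which is affordable because $\sum_{j\ge m}\omega_j\le2\omega_m$.

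Leaf $m$ therefore already knows the components of every codeword index that belong to stages $m$ and above. At task rate $1/3$, the unknown components have rate $\frac13\sum_{j<m}b_j<\sigma_m/3$. The leaf searches only the corresponding subcode and decodes reliably. Its uplink carries rate $\sigma_m/3$, which is also feasible.

*The broadcast approach.* A layer of power $P$ and threshold $\bar g$ has rate at most $\bar gP\log e$, and reaches leaf $m$ with probability $e^{-\bar g/\sigma_m}$. The sum of $xe^{-x}$ over a geometric sequence of ratio 2 is at most 3. Since the powers sum to at most 1, the downlink flows $F_m$ satisfy
$$\sum_mF_m/\sigma_m\le3\log e<5. \tag{17}$$

Put $k=\lceil2\log M\rceil$. Itineraries that run some function $m$ at a leaf $j>m$ have total rate at most $4/M$. Itineraries that send a stage $m\ge j+k$ up from some leaf $j$ have total rate at most $2/M$.

In any other itinerary, a visit to leaf $j$ runs only functions in $\{j,\dots,j+k-1\}$. At least $M/k$ visits must therefore run a function. Each such visit arrives with size at least $b_{j-1}=\sigma_j/2$. By (17), these itineraries have total rate at most $10k/M$. The rate of the chain flow is at most $(10k+6)/M$. ∎
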